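\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ew}{\mathsf{E}}
\newcommand{\Pw}{\mathsf{P}}
\newcommand{\erre}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cp}[2]{\langle#1,#2\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{defi}[prop]{Definition}
\newenvironment{demo}[1][Proof]{\par\noindent{\em #1}.\ }{\hfill\rule{1.5ex}{1.5ex}\medskip\par}
\newenvironment{rmk}{\refstepcounter{prop}\medskip\par\noindent\textbf{Remark \theprop\ }}{\medskip\par}

\title{A verification theorem for stochastic delay equations\\
with measurable data arising in advertising models}
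\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of stochastic differential equations with delay in the state and in the control, extending the advertising model of Gozzi and Marinelli. The drift may contain any bounded Borel functional of the past of the state, and the reward is any Borel functional of the path with polynomial growth. The diffusion coefficient is Lipschitz, bounded, nondegenerate and uncontrolled. The control acts linearly, through an instantaneous term and a square integrable kernel. Its cost is convex and, if the control set is unbounded, grows at least quadratically and faster than the reward. In the weak formulation we prove that the value function is the unique semiconvex solution, with polynomial bounds, of a backward stochastic Hamilton-Jacobi-Bellman equation. It need not be differentiable in the direction of the control, yet it satisfies the fundamental identity of the verification theorem along every admissible control. This gives a necessary and sufficient condition for optimality and, for strictly convex costs, an optimal feedback from every initial state.
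\end{abstract}

\section{Introduction}
This paper deals with stochastic control problems in which the dynamics remember both the state and the control. The guiding example is the goodwill model of Nerlove and Arrow \cite{NA}, in the version with noise, distributed forgetting and lagged advertising effects due to Gozzi and Marinelli \cite{GM}. What is new here is that neither the nonlinear part of the drift nor the reward has to be continuous.

In \cite{GM} a linear equation with a concave terminal utility is lifted to a Hilbert space, following Vinter and Kwong \cite{VK}. The verification theorem given there is conditional: it applies if the Hamilton-Jacobi-Bellman (HJB) equation has an integral solution of class $C^{0,2}$, and such a solution is exhibited for linear utility and quadratic cost. The obstacle to a general result is that the lifted control does not act in the directions of the noise. In other words, the \emph{structure condition} fails.

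Much has been done since. For linear equations with additive noise and delay in the control only, Gozzi and Masiero \cite{GMa1,GMa2} obtain regular solutions and feedbacks by partial smoothing; their paper \cite{GMa3} addresses state dependent running costs and point delays. With both delays, a drift linear in the state and continuous costs, de Feo \cite{dF} characterizes the value function as a viscosity solution, without a verification theorem. De Feo and \'Swi\k{e}ch \cite{dFS} construct feedbacks when only the state is delayed. De Feo, \'Swi\k{e}ch and Wessels \cite{dFSW} do so in Hilbert spaces, under hypotheses that make the value function $C^{1,1}$. Bandini, Cosso, Fuhrman and Pham \cite{BCFP} allow memory in the control and represent the value, for continuous data, by a constrained backward SDE. Merely measurable data are classically handled by Girsanov's theorem and martingale methods (see Davis and Varaiya \cite{DV}, and Fontana \cite{Fo} for a recent application to advertising with memory). This requires the structure condition, and it is noted in \cite{GMa3} that for this reason the backward SDE approach had not been developed for delays in the control.

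We develop it here. Our hypotheses, listed in section \ref{sec:model}, are essentially a nondegenerate uncontrolled noise, a square integrable delay kernel for the control, and a convex cost that dominates the reward. Controls are taken in the weak sense. We prove that the value function always is an integral solution of the HJB equation, in a stochastic sense, and that it is the only one. We then prove a necessary and sufficient verification theorem with no differentiability assumption (theorem \ref{th:VT}), and deduce optimal feedbacks for strictly convex costs (theorem \ref{th:fb}). This covers, for instance, threshold effects in the drift, multiplicative noise, and rewards that depend on whether a target was ever reached.

The method is as follows. Past controls commit a forcing term $g\in L^2$ for the future. By Girsanov's theorem the value is semiconvex in $g$, however rough the data are. It may have kinks, so the marginal value of the control is a compact convex set. The main point is that along any controlled trajectory \emph{all extreme points of this set give the same Hamiltonian gap}, which is the rate at which value is lost. Other points of the set may give a wrong answer.

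Backward stochastic HJB equations go back to Peng \cite{Pe}. Our notion of solution is closest to the semiconcave solutions of Cardaliaguet and Souganidis \cite{CSo}, who work in finite dimension with a Hamiltonian that is independent of the martingale part. The role of extreme gradients is familiar from deterministic control (see Cannarsa and Sinestrari \cite{CSi}). We also borrow a monotone stability argument from Kobylanski \cite{Ko}, and our uniqueness proof is inspired by Markov chain approximations \cite{KD}.

Section \ref{sec:model} describes the model, and section \ref{sec:reformul} reformulates it and introduces the HJB equation. Section \ref{sec:bounded} solves this equation for bounded controls. Section \ref{sec:general} treats the general case and contains the verification and feedback theorems. Section \ref{sec:example} gives an explicit example with a kink.

\section{The advertising model}\label{sec:model}
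Let $\cC=C([0,T];\erre^n)$, with norm $\|\cdot\|_\infty$. The goodwill $y(s)\in\erre^n$ responds to the advertising rate $z(s)\in U\subset\erre^m$ according to
\begin{equation}\label{eq:SDDE}
\left\{\begin{aligned}
dy(s)&=\Big[a(s,y)+f(s,y)+c(s,y)\Big(b_0z(s)+\int_{-r}^0b_1(\xi)z(s+\xi)\,d\xi\Big)\Big]ds\\
&\qquad+\sigma(s,y)\,dW_0(s),\qquad 0\le s\le T,\\
y(0)&=\eta^0,\qquad z(\xi)=\delta(\xi)\quad\text{for }\xi\in[-r,0).
\end{aligned}\right.
\end{equation}
Here $W_0$ is an $n$-dimensional Brownian motion. The vectors $a,f$ and the $n\times n$ matrices $c,\sigma$ are Borel functions on $[0,T]\times\cC$ that depend at time $s$ only on $y|_{[0,s]}$. The prescribed history of $y$ before time zero is absorbed in them. The objective to be maximized is
\[
J(z)=\E\Big[\Phi(y)-\int_0^Th(z(s))\,ds\Big].
\]
The following conditions are in force throughout.
\begin{enumerate}
\item $a$ and $\sigma$ are Lipschitz in $y$, uniformly in $s$, and $a(\cdot,0)$, $\sigma$, $\sigma^{-1}$ are bounded.
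\item $f$ and $c$ are bounded.
\item $b_0\in\erre^{n\times m}$, $b_1\in L^2([-r,0];\erre^{n\times m})$ and $\delta\in L^2([-r,0];\erre^m)$.
\item $U$ is nonempty, closed and convex, $h:U\to[0,\infty)$ is continuous and convex, and $|u|^\nu\le C(1+h(u))$ on $U$ for some $\nu\ge2$.
\item $\Phi:\cC\to\erre$ is Borel and $|\Phi(y)|\le C(1+\|y\|_\infty)^\mu$ for some $\mu\in[1,\nu)$.
\end{enumerate}
An \emph{admissible control} consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W_0$ for that filtration, a progressive $U$-valued process $z$ with $\E\int_0^Th(z)\,ds<\infty$, and a continuous adapted solution $y$ of (\ref{eq:SDDE}). We fix a point $u_0\in U$.

\begin{rmk}
The model of \cite{GM} has $n=m=1$, $f=0$, $c=1$, $\sigma$ constant, $a$ linear and $\Phi(y)=\varphi_0(y(T))$ with $\varphi_0$ concave. Here $\Phi$ may also include running rewards, and the state may have point delays. If $U$ is compact, $\nu$ is arbitrary and any polynomial growth of $\Phi$ is allowed. We do not cover degenerate noise or point delays in the control. For unbounded $U$, conditions 4 and 5 ask more of $h$ than the superlinear growth assumed in \cite{GM}. Since the coefficients depend on time and on the path, starting at time zero is no restriction.
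\end{rmk}

\section{Reformulation in Hilbert space}\label{sec:reformul}
Let $K=L^2([0,T];\erre^n)$, with inner product $\cp{\cdot}{\cdot}$ and norm $\|\cdot\|$. Let $\cC_0\subset\cC$ be the set of piecewise affine functions with nodes in $T\mathbb{Q}$ and rational values at the nodes. It is a countable vector space over $\mathbb{Q}$, dense in $\cC$ and in $K$.

Extend $b_1$ by zero and define $B(s):\erre^m\to K$ by $[B(s)u](s')=b_1(s-s')u$. The map $s\mapsto B(s)$ is continuous, and $B(s)u$ vanishes on $[0,s)$. Given $t\in[0,T]$, $g\in\cC$ and a square integrable $z$, the \emph{committed forcing} is
\[
g_s=g+\int_t^sB(s')z(s')\,ds',\qquad t\le s\le T.
\]
This is the control part of the structural state of \cite{VK}, written in absolute time. It belongs to $\cC$, and for $s\le s'$
\begin{equation}\label{eq:g}
\|g_{s'}-g_s\|\le C\int_s^{s'}|z|,\qquad
\|g_{s'}-g_s\|_\infty^2\le C\int_s^{s'}|z|^2,\qquad g_{s'}(s)=g_s(s).
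\end{equation}
For $t=0$ and $g=g^0:=\int_{-r}^0b_1(\xi-\cdot)\delta(\xi)\,d\xi$, the integral in (\ref{eq:SDDE}) equals $g_s(s)$.

Let $\Pw$ be Wiener measure on $\cC$, let $W$ be the canonical process, and let $\Ew_t$ denote conditional expectation for its augmented filtration. We always use Borel nonanticipative versions of processes on this space. Let $y=\mathcal{Y}(W)$ be the strong solution of $dy=a\,ds+\sigma\,dW$, $y(0)=\eta^0$. Through $\mathcal Y$ we regard as functionals of $W$ the reward $\Phi$, the bounded processes $\phi_s=(\sigma^{-1}f)(s,y)$ and $\kappa_s=(\sigma^{-1}c)(s,y)$, and the weights
\[
\Lambda_s(g)=\Big(1+\sup_{[0,s]}|y|+\|g\|\Big)^\mu,\qquad\Lambda_s=\Lambda_s(0).
\]
Standard estimates give $\Ew_t\Lambda_T^j\le C_j\Lambda_t^j$ for all $j\ge1$.

We write $z\in\cU(t,g)$ for a system consisting of a filtered probability space, a Brownian motion $W_0$, a progressive $U$-valued $z$ with $\E\int_t^Th(z)\,ds<\infty$, and a continuous adapted process, again denoted by $W$, such that
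\begin{equation}\label{eq:W}
W=W_0+\int_0^\cdot 1_{\{s>t\}}\theta_s\,ds,\qquad
\theta_s=\phi_s(W)+\kappa_s(W)\big(b_0z(s)+g_s(s)\big).
\end{equation}
Functionals on Wiener space are then evaluated at this $W$. We put
\[
A=\int_t^Th(z(s))\,ds,\qquad J_t(g;z)=\E[\Phi-A\,|\,\cF_t],\qquad
\Lambda^*=\sup_{t\le s\le T}\Lambda_T(g_s).
\]

\begin{prop}\label{prop:equiv}
The relation $y=\mathcal{Y}(W)$ identifies $\cU(0,g^0)$ with the set of admissible controls. For $z\in\cU(t,g)$, almost sure identities on Wiener space, including those with stochastic integrals, remain valid at $W$, and for Borel sets $E\subset\cC$ and $N\ge1$
\begin{equation}\label{eq:ac}
\PP(W\in E)\le\PP\Big(\int_t^T|z|^2\ge N\Big)+C_{N,g}\,\Pw(E)^{1/2}.
\end{equation}
Moreover, with constants independent of $t,g,z$, for every $\eps>0$
\begin{equation}\label{eq:growth}
\Lambda^*\le C\big(\Lambda_t(g)+M+A^{\mu/\nu}\big)\le C_\eps\big(\Lambda_t(g)+M\big)+\eps A,
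\end{equation}
where $M\ge0$ and $\E[M^j|\cF_t]\le C_j$ for all $j$. The same estimate holds from any stopping time $\tau\ge t$, with $g_\tau$ in place of $g$.
\end{prop}
\begin{demo}
Let $\tau\in[t,T]$ be a stopping time with $\int_t^\tau|z|^2\le N$. Then $\int_t^\tau|\theta|^2\le C_{N,g}$. Hence
\begin{equation}\label{eq:Wprime}
W'=W_0+\int_0^\cdot1_{\{t<s\le\tau\}}\theta_s\,ds
\end{equation}
is a Brownian motion under an equivalent measure $Q$, with $d\PP/dQ$ bounded in $L^2(Q)$ by a constant $C_{N,g}$. As $W'=W$ on $[0,\tau]$, this proves (\ref{eq:ac}) and the transfer of identities. In particular $\mathcal{Y}(W)$ solves (\ref{eq:SDDE}) if $z\in\cU(0,g^0)$. Conversely, given an admissible control, set $W=\int\sigma^{-1}(dy-a\,ds)$. The same change of measure and pathwise uniqueness give $y=\mathcal{Y}(W)$. Finally, let $M=\sup_s|\int_t^s\sigma\,dW_0|^\mu$. Gronwall's lemma gives $\Lambda^*\le C(\Lambda_t(g)+M+(\int_t^T|z|)^\mu)$, and (\ref{eq:growth}) follows from conditions 4 and 5.
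\end{demo}

For integers $R\ge|u_0|$ let $U_R=\{u\in U:|u|\le R\}$, and let $\cA_R$ be the set of progressive $U_R$-valued processes on Wiener space. Each $z\in\cA_R$ defines an element of $\cU(t,g)$, under the measure with density $\mathcal{E}(\int_t^T\theta\cdot dW)$, where $\mathcal{E}$ is the stochastic exponential. We write $\E^z_s$ for the corresponding conditional expectations. The \emph{value function} is
\[
V_t(g)=\sup_RV^R_t(g),\qquad V^R_t(g)=\esssup_{z\in\cA_R}J_t(g;z).
\]
It depends on the observed path up to time $t$ and on $g$. We shall see that $J_t(g;z)\le V_t(g)$ for all $z\in\cU(t,g)$. We call $z$ \emph{optimal} if equality holds a.s.

Let $\cS$ be the class of adapted random fields $v_t(g)$ on Wiener space that are a.s.\ continuous on $[0,T]\times K$ and satisfy, for some constant $C$, a.s., for all $t,g$ and $\|e\|\le1$,
\begin{equation}\label{eq:S}
\begin{gathered}
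|v_t(g)|\le C\Lambda_t(g),\qquad|v_t(g+e)-v_t(g)|\le C\Lambda_t(g)\|e\|,\\
v_t(g+e)+v_t(g-e)-2v_t(g)\ge-C\Lambda_t(g)\|e\|^2.
\end{gathered}
\end{equation}
On each ball of $K$ the function $v_t+C'\Lambda_t\|\cdot\|^2$ is then convex, with $C'$ depending on the ball. The subdifferential $\partial v_t(g)$ is the set of $q\in K$ such that, on a ball around $g$,
\begin{equation}\label{eq:sub}
v_t(g')\ge v_t(g)+\cp{q}{g'-g}-C'\Lambda_t\|g'-g\|^2.
\end{equation}
It is nonempty, convex, weakly compact and bounded by $C\Lambda_t(g)$. The one-sided directional derivative is $v_t'(g;e)=\max_{q\in\partial v_t(g)}\cp{q}{e}$.

Define the Hamiltonian by
\[
H(p)=\max_{u\in U}\,\big(p\cdot u-h(u)\big),\qquad p\in\erre^m,
\]
and $H_R$ likewise with $U_R$. Both are bounded in modulus by $C(1+|p|^2)$, and $H_R\uparrow H$ locally uniformly. For $\zeta\in\erre^n$ and $q\in K$ put
\[
p_s(\zeta,q)=b_0^*\kappa_s^*\zeta+B(s)^*q.
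\]
The two terms price the immediate and the delayed effect of the control. As in \cite{GM}, we write the HJB equation in integrated form at a fixed point of the Hilbert space. Below, ``a.e.'' refers to $(s,\omega)$.

\begin{defi}\label{def:sol}
A field $v\in\cS$ is an \emph{integral solution} of the HJB equation if for each $g\in\cC$ there are predictable processes $\zeta(g)$ and $\chi(g)$, with $\int_0^T|\zeta_s(g)|^2ds<\infty$ a.s., such that
\begin{equation}\label{eq:HJB}
v_t(g)=\Phi+\int_t^T\big[\zeta_s(g)\cdot(\phi_s+\kappa_sg(s))+\chi_s(g)\big]ds-\int_t^T\zeta_s(g)\cdot dW(s)
\end{equation}
for $0\le t\le T$ and, a.e.,
\begin{equation}\label{eq:chi}
\chi_s(g)\in\big\{H(p_s(\zeta_s(g),q)):q\in\partial v_s(g)\big\}.
\end{equation}
\end{defi}
The set in (\ref{eq:chi}) is a compact interval, since $B(s)^*\partial v_s(g)$ is compact and convex.

\section{The case of bounded controls}\label{sec:bounded}
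We first solve the equation with $U$ replaced by $U_R$.

\begin{prop}\label{prop:bounded}
The field $V^R$ has a version that extends to an element of $\cS$, with a constant in (\ref{eq:S}) independent of $R$. It is an integral solution of the HJB equation with Hamiltonian $H_R$.
\end{prop}
\begin{demo}
\emph{Step 1: estimates independent of $R$.} By (\ref{eq:growth}), $J_t(g;z)\le C\Lambda_t(g)$. Also, the constant control $u_0$, used from a stopping time $\tau$ on, has conditional payoff at least $-C_1\Lambda_\tau(g_\tau)$. This gives the first bound in (\ref{eq:S}).

For $z\in\cA_R$ consider the continuous process $I_s=\E^z_s[\Phi-\int_s^Th(z)]$. Switch to $u_0$ at the first time $s\ge t$ at which $I_s\le-C_1\Lambda_s(g_s)$. This does not decrease $I$ at or before the switching time. So in the definition of $V^R_t(g)$ it suffices to consider controls with $I_s\ge-C_1\Lambda_s(g_s)$ for all $s\ge t$. For these, $\E_s^z\int_s^Th(z)\le C\,\E_s^z\Lambda^*$, whence
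\[
\E^z_tA^2=2\,\E^z_t\int_t^Th(z(s))\,\E^z_s\Big[\int_s^Th(z)\Big]ds\le C\,\E_t^z[A\Lambda^*].
\]
With (\ref{eq:growth}) for small $\eps$, this yields $\E_t^z(\Phi-A)^2\le C\Lambda_t(g)^2$.

Let $e\in\cC$, $\|e\|\le1$, and $\Xi=\int_t^T\kappa_se(s)\cdot dW_0(s)$. If the functional $z$ is kept fixed, replacing $g$ by $g\pm e$ adds $\pm\kappa e$ to $\theta$. Therefore
\[
J_t(g\pm e;z)=\E_t^z\big[\mathcal{E}(\pm\Xi)(\Phi-A)\big].
\]
The quadratic variation of $\Xi$ is at most $C\|e\|^2$. So the conditional $L^2$ norms of $\mathcal{E}(\Xi)-1$ and of $\mathcal{E}(\Xi)+\mathcal{E}(-\Xi)-2$ are at most $C\|e\|$ and $C\|e\|^2$ respectively. Apply the Cauchy-Schwarz inequality and take the supremum over $z$. We get the third bound in (\ref{eq:S}) and one half of the second. The other half follows by exchanging $g$ and $g+e$. So far these bounds hold a.s.\ for fixed $t,g,e$. For each $t$ we extend $V^R_t$ from $\cC_0$ to $K$ by continuity.

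From now on $g\in\cC$ is fixed, constants may depend on $R$ and $g$, and $t'=t+\eps\le T$.

\emph{Step 2: dynamic programming.} We claim that
\begin{equation}\label{eq:DPP}
V^R_t(g)=\esssup_{z\in\cA_R}\E_t^z\Big[V^R_{t'}(g_{t'})-\int_t^{t'}h(z)\,ds\Big].
\end{equation}
Indeed, $J_t(g;z)=\E^z_t[J_{t'}(g_{t'};z)-\int_t^{t'}h(z)]$. By the computation in step 1, $J_{t'}(\gamma;z)$ is locally Lipschitz in $\gamma$, uniformly in $z\in\cA_R$, also when $\gamma$ is bounded, random and known at time $t'$. Approximating such a $\gamma$ by $\cC_0$-valued variables gives $\esssup_zJ_{t'}(\gamma;z)=V_{t'}^R(\gamma)$. Controls can be pasted along events known at time $t'$, so this supremum is the limit of an increasing sequence. Concatenation and monotone convergence prove (\ref{eq:DPP}).

\emph{Step 3: $Y_t=V_t^R(g)$ is an It\^o process.} As $\theta$ is bounded, for every square integrable $F$ known at time $t'$ we have
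\begin{equation}\label{eq:var}
|\E_t^zF-\Ew_tF|\le C(\eps\,\mathrm{Var}_tF)^{1/2},
\end{equation}
where the conditional variance is taken under $\Pw$. Since $|V^R_{t'}(g_{t'})-Y_{t'}|\le C\eps\Lambda_{t'}$, (\ref{eq:DPP}) gives
\begin{equation}\label{eq:quasi}
|Y_t-\Ew_tY_{t'}|\le C(\eps\,\mathrm{Var}_tY_{t'})^{1/2}+C\eps\Lambda_t.
\end{equation}
On a dyadic partition $(t_j)$ of $[0,T]$ with mesh $\eps$, put $D_j=Y_{t_j}-\Ew_{t_j}Y_{t_{j+1}}$ and $S_j=\mathrm{Var}_{t_j}Y_{t_{j+1}}$. Then
\[
\Ew S_j\le\Ew[Y_{t_{j+1}}^2-Y_{t_j}^2]+2\Ew|Y_{t_j}D_j|
\le\Ew[Y_{t_{j+1}}^2-Y_{t_j}^2]+\tfrac12\Ew S_j+C\eps.
\]
Thus $\sum_j\Ew S_j\le C$. By (\ref{eq:quasi}), the processes equal to $D_j/\eps$ on $(t_j,t_{j+1}]$ are bounded in $L^2(ds\otimes d\Pw)$. If $\alpha$ is a weak limit point, then $Y_t=\Ew_t[\Phi+\int_t^T\alpha\,ds]$ at dyadic times, and by (\ref{eq:quasi}) at all times. Martingale representation gives (\ref{eq:HJB}), with $\zeta$ and $\chi:=\alpha-\zeta\cdot(\phi+\kappa g)$ in $L^2(ds\otimes d\Pw)$. Taking continuous versions for $g\in\cC_0$ and extending by (\ref{eq:S}), we obtain $V^R\in\cS$.

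\emph{Step 4: identification of $\chi$.} By (\ref{eq:W}) and (\ref{eq:HJB}), equation (\ref{eq:DPP}) reads $\esssup_z\E^z_tF_z=0$, where
\[
F_z=\int_t^{t'}\big[\zeta_s\cdot\kappa_s(b_0z(s)+g_s(s)-g(s))-\chi_s-h(z(s))\big]ds+V^R_{t'}(g_{t'})-V^R_{t'}(g).
\]
Let $o(\eps)$ denote errors bounded by a random variable that does not depend on $z$ and whose $L^1(\Pw)$ norm is $o(\eps)$. We have $F_z^2\le C\eps\int_t^{t'}(|\zeta|^2+\chi^2+\Lambda_T^2)\,ds$. So by (\ref{eq:var}) we may replace $\E_t^z$ by $\Ew_t$ with an error $o(\eps)$. We may also drop $g_s(s)-g(s)=O(\sqrt\eps)$ with an error $o(\eps)$.

For $0<|\lambda|\le1$ and $u\in U_R$ set
\[
\psi^\lambda_s(u)=\frac{V^R_s(g+\lambda B(s)u)-V^R_s(g)}{\lambda},\qquad
L_s^\lambda=\max_{u\in U_R}\big[\zeta_s\cdot\kappa_sb_0u-h(u)+\psi_s^\lambda(u)\big].
\]
The function $w(e)=V^R_{t'}(g+e)-V^R_{t'}(g)+C\Lambda_{t'}\|e\|^2$ is convex on a ball containing all the vectors $\pm B(s)u$, and $w(0)=0$. For $\eps\le\lambda$, monotonicity of difference quotients and Jensen's inequality give
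\[
-\frac1\lambda\int_t^{t'}w(-\lambda B(s)z(s))\,ds\le w(g_{t'}-g)\le\frac1\lambda\int_t^{t'}w(\lambda B(s)z(s))\,ds.
\]
For fixed $\lambda$ we may replace $V^R_{t'}$ by $V^R_s$ in these integrals with an error $o(\eps)$, by uniform continuity on compact sets and dominated convergence. Use a progressive maximizer in $L^{-\lambda}$ for the lower bound, and an arbitrary $z$ for the upper bound. We find
\[
\Ew_t\int_t^{t'}(L_s^{-\lambda}-\chi_s)\,ds\le C\lambda\eps\Lambda_t+o(\eps),\qquad
\Ew_t\int_t^{t'}(\chi_s-L_s^{\lambda})\,ds\le C\lambda\eps\Lambda_t+o(\eps).
\]
Lebesgue's differentiation theorem for $L^1(\Pw)$-valued functions gives
$L_s^{-\lambda}-C\lambda\Lambda_s\le\chi_s\le L_s^\lambda+C\lambda\Lambda_s$ a.e.
As $\lambda\downarrow0$, $\psi_s^\lambda(u)$ and $\psi_s^{-\lambda}(u)$ tend to the maximum and to the minimum of $\cp{q}{B(s)u}$ over $q\in\partial V^R_s(g)$. The convergence is uniform in $u$, as these functions are equi-Lipschitz. Hence
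\[
\max_{u\in U_R}\min_q\big[p_s(\zeta_s,q)\cdot u-h(u)\big]\le\chi_s\le\max_qH_R(p_s(\zeta_s,q)).
\]
The bracket is concave in $u$ and affine in $B(s)^*q$. By the minimax theorem the left side is $\min_qH_R(p_s(\zeta_s,q))$, which proves (\ref{eq:chi}) for $H_R$.
\end{demo}

\section{The general case}\label{sec:general}
We return to the full control set $U$. For $v\in\cS$ define the derivative along the noise by
\begin{equation}\label{eq:nabla}
\nabla v_s(g)=\lim_{k\to\infty}2^k\,\Ew_s\big[v_{s+2^{-k}}(g)\,\big(W(s+2^{-k})-W(s)\big)\big].
\end{equation}
Here $\Ew_s$ is computed by integrating out the increments of $W$ after $s$, and we set $\nabla v=0$ where the limit is undefined. Thus $\nabla v$ is a Borel function of $s$, $W|_{[0,s]}$ and $g$, and involves no control.

\begin{defi}
The set of \emph{marginal values} of the control is the nonempty compact convex set
\[
\partial^Bv_s(g)=b_0^*\kappa_s^*\nabla v_s(g)+B(s)^*\partial v_s(g)\subset\erre^m.
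\]
\end{defi}
For a smooth value function in the model of \cite{GM}, this set reduces formally to the number $\cp{B}{v_x}$ used there. For $m=1$ it is an interval, whose endpoints come from the two one-sided derivatives in the direction $b_1(s-\cdot)$.

\begin{thm}[Verification Theorem]\label{th:VT}
Assume conditions 1--5. Let $t\in[0,T]$, $g\in\cC$ and $z\in\cU(t,g)$.
\begin{itemize}
\item[(i)] The value function $V$ is the unique integral solution of the HJB equation.
\item[(ii)] There is a progressive process $\ell\ge0$ such that, a.e.,
\[
\ell_s=H(p)-p\cdot z(s)+h(z(s))\quad\text{for every extreme point $p$ of }\partial^BV_s(g_s),
\]
and
\begin{equation}\label{eq:fundid}
V_t(g)=J_t(g;z)+\E\Big[\int_t^T\ell_s\,ds\,\Big|\,\cF_t\Big].
\end{equation}
In particular $V_0(g^0)$ is the supremum of $J$ over all admissible controls.
\item[(iii)] The control $z$ is optimal if and only if, a.e., the equality
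\[
H(p)=p\cdot z(s)-h(z(s))
\]
holds for at least one extreme point $p$ of $\partial^BV_s(g_s)$. In that case it holds, a.e., for all $p\in\partial^BV_s(g_s)$.
\end{itemize}
\end{thm}

We prove in turn existence, the fundamental identity (\ref{eq:fundid}) and uniqueness. Two elementary lemmas are needed.

\begin{lemma}\label{lem:energy}
On a stochastic interval $[t,\tau]$ let $dY=\zeta\cdot dW_0+\alpha\,ds+dI$, where $I$ is adapted and piecewise constant. Suppose that $|Y-Y_t|\le L$, $|\alpha|\le L|\zeta|^2+\alpha'$ with $\alpha'\ge0$, and $\E[\int_t^\tau\alpha'\,ds+\sum|\Delta I|]\le L$. Then $\E\int_t^\tau|\zeta|^2ds\le C_L$.
\end{lemma}
\begin{demo}
Apply It\^o's formula to $\exp(\lambda(Y-Y_t))$ with $\lambda=2L+2$, so that $\lambda^2/2-\lambda L=\lambda$. Localize and take expectations.
\end{demo}

\begin{lemma}\label{lem:face}
Fix a sample path of $v\in\cS$, and $s\in[0,T]$, $g,e\in K$. Along a sequence of integers $k\to\infty$, let $s_k\to s$, $\gamma_k=g+e/k+O(k^{-2})$ and $q_k\in\partial v_{s_k}(\gamma_k)$. Suppose that $v_{s_k}-v_s=O(k^{-2})$ at the points $g$ and $g+e/k$. Then every weak cluster point of $(q_k)$ lies in the face
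\[
F_e=\{q\in\partial v_s(g):\cp{q}{e}=v_s'(g;e)\}.
\]
\end{lemma}
\begin{demo}
Passing to the limit in (\ref{eq:sub}) shows that cluster points lie in $\partial v_s(g)$. Using (\ref{eq:sub}) twice more,
\begin{align*}
k^{-1}\cp{q_k}{e}&\ge v_{s_k}(\gamma_k)-v_{s_k}(g)-O(k^{-2})\\
&\ge v_s(g+e/k)-v_s(g)-O(k^{-2})\ge k^{-1}v_s'(g;e)-O(k^{-2}).
\end{align*}
Multiply by $k$ and pass to the limit.
\end{demo}

\begin{prop}\label{prop:exist}
The field $V$ is an integral solution.
\end{prop}
\begin{demo}
We follow the monotone stability argument of \cite{Ko}. Fix $g\in\cC$ and $N>\Lambda_0$, and work on $[0,\tau]$, where $\tau=T\wedge\inf\{s:\Lambda_s\ge N\}$. The processes $Y^R=V^R(g)$ are uniformly bounded and increase to $Y=V(g)$. By proposition \ref{prop:bounded},
\[
dY^R=-\alpha^Rds+\zeta^R\cdot dW,\qquad|\alpha^R|\le C(1+|\zeta^R|^2),
\]
with $C$ independent of $R$. By lemma \ref{lem:energy}, along a subsequence $\zeta^R$ converges weakly in $L^2$ to some $\zeta$. For $R<R'$ we have
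\[
|\alpha^{R'}-\alpha^R|\le C_2\big(1+|\zeta^{R'}-\zeta^R|^2+|\zeta^R-\zeta|^2+|\zeta|^2\big).
\]
Let $\lambda=4C_2$, $\psi(x)=e^{\lambda x}-1-\lambda x$ and $\Delta=Y^{R'}-Y^R\ge0$. It\^o's formula gives
\[
\Ew\int_0^\tau(\tfrac12\psi''-C_2\psi')(\Delta)|\zeta^{R'}-\zeta^R|^2ds
\le\Ew\psi(\Delta_\tau)+C_2\Ew\int_0^\tau\psi'(\Delta)\big(1+|\zeta^R-\zeta|^2+|\zeta|^2\big)ds.
\]
Let $R'\to\infty$. The weight on the left is positive and converges boundedly, so weak lower semicontinuity applies. Since $\frac12\psi''-2C_2\psi'=\lambda^2/2$, we obtain
\[
\frac{\lambda^2}2\Ew\int_0^\tau|\zeta-\zeta^R|^2ds\le\Ew\psi(Y_\tau-Y^R_\tau)+C_2\Ew\int_0^\tau\psi'(Y-Y^R)(1+|\zeta|^2)\,ds,
\]
and the right side tends to zero. Along a further subsequence, $\zeta^R\to\zeta$ a.e.\ with a square integrable majorant, and the stochastic integrals converge uniformly a.s. Then $\alpha^R$ has an integrable majorant. So $\int_0^\cdot\alpha^Rds$ converges uniformly to an absolutely continuous process $\int_0^\cdot\alpha\,ds$, and Fatou's lemma gives $\liminf\alpha^R\le\alpha\le\limsup\alpha^R$ a.e.

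As $N$ is arbitrary, $V(g)$ is continuous and satisfies (\ref{eq:HJB}). The uniform bounds (\ref{eq:S}) give $V\in\cS$. By (\ref{eq:sub}), weak cluster points of elements of $\partial V_s^R(g)$ belong to $\partial V_s(g)$. Since $H_R\to H$ locally uniformly, the bounds on $\alpha$ yield (\ref{eq:chi}).
\end{demo}

\begin{prop}\label{prop:chain}
Let $v$ be an integral solution, $g\in\cC$ and $z\in\cU(t,g)$. Then the first sentence of theorem \ref{th:VT}(ii) holds with $v$ in place of $V$.
\end{prop}
\begin{demo}
Put $Y_s=v_s(g_s)$ and
\[
\tau=T\wedge\inf\Big\{s\ge t:\Lambda_s+\int_t^s|z|^2\ge N\Big\}.
\]
Almost surely $\tau=T$ for large $N$. In steps 1--4 we work on $[t,\tau]$, on the event $\{\Lambda_t<N\}$, and constants may depend on $N$ and $g$. The idea is to approach the path $g_s$ from an arbitrary direction $e$, and to use that the limit cannot depend on $e$.

\emph{Step 1: approximation.} Fix $e\in\cC_0$. By uniform continuity on compact sets, for each $k$ we can choose a uniform partition $t=t_0<\dots<t_{n_k}=T$ of mesh at most $1/k$ with the following property. With probability at least $1-2^{-k}$, whenever $|s-s'|$ does not exceed the mesh and $\lambda\in\{0,1/k\}$,
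\begin{equation}\label{eq:mesh}
\|g_s-g_{s'}\|_\infty\le k^{-2},\qquad|v_{s'}(g_s+\lambda e)-v_s(g_s+\lambda e)|\le k^{-2}.
\end{equation}
By the Borel-Cantelli lemma, (\ref{eq:mesh}) holds a.s.\ for all large $k$. Choose $\cF_{t_j}$-measurable $\cC_0$-valued variables $\gamma_j$ with
\[
\|\gamma_j-g_{t_j}-e/k\|_\infty\le k^{-2}/n_k.
\]
Put $\gamma_s^k=\gamma_j$ on $[t_j,t_{j+1})$, $\gamma^k_T=\gamma_{n_k}$, and $Y^k_s=v_s(\gamma^k_s)$. Since $\gamma_j$ takes countably many values, (\ref{eq:HJB}) applies between partition points, and with (\ref{eq:W}) it gives
\begin{equation}\label{eq:Yk}
dY^k=\zeta^k\cdot dW_0+\big[\zeta^k_s\cdot\kappa_s\big(b_0z(s)+g_s(s)-\gamma^k_s(s)\big)-\chi^k_s\big]ds+dI^k.
\end{equation}
Here $\zeta_s^k=\zeta_s(\gamma_s^k)$, $\chi^k_s=H(p_s(\zeta_s^k,q^k_s))$ for some $q_s^k\in\partial v_s(\gamma^k_s)$, and $I^k$ is the sum of the jumps $v_{t_j}(\gamma_j)-v_{t_j}(\gamma_{j-1})$.

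\emph{Step 2: passage to the limit.} The variation of $I^k$ is bounded by a constant. By lemma \ref{lem:energy}, $\E\int_t^\tau|\zeta^k|^2\le C$. So the finite variation part of $Y^k$ has expected variation at most $C$. By (\ref{eq:g}), $|Y^k-Y|\le Ck^{-1/2}$. It\^o's formula for $(Y^k-Y^l)^2$ therefore gives
\[
\E\int_t^\tau|\zeta^k-\zeta^l|^2ds\le C(k^{-1/2}+l^{-1/2}).
\]
Let $\zeta$ be the limit. Pass to a subsequence along which $\zeta^k\to\zeta$ a.e.\ with a square integrable majorant, and the stochastic integrals converge uniformly a.s.

Now fix a sample path. By the mean value theorem for subdifferentials \cite[Theorem 2.3.7]{Cl}, the jump at $t_j$ equals $\cp{\tilde q_j}{\gamma_j-\gamma_{j-1}}$, where $\tilde q_j$ is a subgradient of $v_{t_j}$ at a point of the segment $[\gamma_{j-1},\gamma_j]$. Put $\tilde q_s^k=\tilde q_j$ on $[t_{j-1},t_j)$. These vectors are bounded uniformly in $k$ and $s$, so
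\[
I^k=\int_t^\cdot\cp{\tilde q^k_s}{B(s)z(s)}\,ds+o(1)
\]
uniformly in time. Also $g_s(s)-\gamma_s^k(s)\to0$ uniformly. Thus $Y-Y_t-\int_t^\cdot\zeta\cdot dW_0$ is the limit of the time integrals of
\[
\alpha^k_s=p_s(\zeta^k_s,\tilde q^k_s)\cdot z(s)-H(p_s(\zeta^k_s,q^k_s)).
\]
These functions have an integrable majorant. Hence $dY=\zeta\cdot dW_0+\alpha\,ds$, with $\liminf\alpha^k\le\alpha\le\limsup\alpha^k$ a.e. By (\ref{eq:mesh}), lemma \ref{lem:face} applies at $(s,g_s)$ both to $q_s^k$ and to $\tilde q^k_s$. If $F_e(s)$ denotes the corresponding face of $\partial v_s(g_s)$, then a.e.
\begin{equation}\label{eq:between}
\alpha_s\in\operatorname{conv}\big\{p_s(\zeta_s,\tilde q)\cdot z(s)-H(p_s(\zeta_s,q)):q,\tilde q\in F_e(s)\big\}.
\end{equation}

\emph{Step 3: extreme points.} The decomposition of $Y$ is unique, so $\zeta$ and $\alpha$ do not depend on $e$. Thus, a.e., (\ref{eq:between}) holds for all $e\in\cC_0$ at once. Fix such a point $(s,\omega)$, an extreme point $\bar w=B(s)^*\bar q$ of $E=B(s)^*\partial v_s(g_s)$, with $\bar q\in\partial v_s(g_s)$, and $\eps>0$. The convex hull of $\{w\in E:|w-\bar w|\ge\eps\}$ is compact and does not contain $\bar w$. So there is $u\in\erre^m$ such that $e=B(s)u$ satisfies
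\[
\cp{\bar q}{e}>\sup\big\{\cp{q}{e}:q\in\partial v_s(g_s),\ |B(s)^*q-\bar w|\ge\eps\big\}.
\]
As $\partial v_s(g_s)$ is bounded, the inequality persists for some $e\in\cC_0$ near $B(s)u$. For this $e$, the set $B(s)^*F_e(s)$ lies within $\eps$ of $\bar w$. Letting $\eps\to0$ in (\ref{eq:between}) we get
\begin{equation}\label{eq:drift}
\alpha_s=p\cdot z(s)-H(p),\qquad p=b_0^*\kappa_s^*\zeta_s+\bar w.
\end{equation}

\emph{Step 4: $\zeta_s=\nabla v_s(g_s)$ a.e.} Write $dY=\zeta\cdot dW+\tilde\alpha\,ds$. By a further localization we may assume that $\int_t^\tau(|\zeta|^2+|\tilde\alpha|)\,ds$ is bounded. Let $W'$ and $Q$ be as in (\ref{eq:Wprime}), and evaluate $v$ and $\Lambda$ at $W'$; this changes nothing up to $\tau$. For $t\le s<\tau\wedge(T-\eps)$ and $s'=(s+\eps)\wedge\tau$,
\begin{gather*}
v_{s+\eps}(g_s)-Y_s=\int_s^{s'}\zeta\cdot dW'+G_s,\\
|G_s|\le\int_s^{s'}(|\tilde\alpha|+C\Lambda_T|z|)+C\Lambda_T1_{\{\tau<s+\eps\}}.
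\end{gather*}
In particular $\int|G_s|\,ds\le C\eps\Lambda_T$. Take $\eps=2^{-k}$, multiply by $\eps^{-1}(W'(s+\eps)-W'(s))$ and condition on $\cF_s$ under $Q$. The increments of $W'$ are independent of $\cF_s$, so the left side becomes the $k$-th term of (\ref{eq:nabla}), evaluated at $g_s$. The contribution of $G$ has $L^1(ds\otimes dQ)$ norm at most
\[
C\,\E^Q\Big[\Lambda_T\sup_s|W'(s+\eps)-W'(s)|\Big]\le C\eps^{1/3}.
\]
This is summable in $k$, so that contribution tends to zero a.e. The stochastic integral contributes $\E^Q[\eps^{-1}\int_s^{s'}\zeta\,|\,\cF_s]$. This tends to $\zeta_s$ a.e., by Lebesgue's theorem and conditional dominated convergence, since the Hardy-Littlewood maximal function of $\zeta1_{[t,\tau]}$ is square integrable.

\emph{Step 5: conclusion.} Let $N\to\infty$ and put $\ell=h(z)-\alpha$. By (\ref{eq:drift}) and step 4, $\ell$ has the required form, so $\ell\ge0$. Moreover
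\[
Y_s=v_t(g)+\int_t^s(h(z)-\ell)+\int_t^s\zeta\cdot dW_0,\qquad Y_T=\Phi.
\]
We have $|Y|\le C\Lambda^*$, which is integrable by (\ref{eq:growth}). Localize the stochastic integral and condition on $\cF_t$. Dominated and monotone convergence give (\ref{eq:fundid}) for $v$.
\end{demo}

\begin{prop}\label{prop:unique}
Every integral solution $v$ coincides with $V$.
\end{prop}
\begin{demo}
Fix $t$ and $g\in\cC_0$. Proposition \ref{prop:chain}, applied to $v$, gives $v_t(g)\ge V_t(g)$. Applied to $V$, it gives $\E J_t(g;z)\le\Ew V_t(g)$ for all $z\in\cU(t,g)$. It is therefore enough to find controls whose expected payoff approaches $\Ew v_t(g)$. We do so by tracking $g_s$ with a pure jump process $\gamma_s$.

For $\gamma\in\cC_0$ select a predictable maximizer $u_s(\gamma)$ over $U$ of
\[
u\mapsto\zeta_s(\gamma)\cdot\kappa_sb_0u+v_s'(\gamma;B(s)u)-h(u).
\]
The maximum equals $\max_{q\in\partial v_s(\gamma)}H(p_s(\zeta_s(\gamma),q))$, so it is at least $\chi_s(\gamma)$. Comparison with $u_0$ gives
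\begin{equation}\label{eq:ubound}
|u_s(\gamma)|^2+h(u_s(\gamma))\le C\big(|\zeta_s(\gamma)|^2+\Lambda_s(\gamma)^2\big).
\end{equation}
Let $\rho\in(0,1)$ be rational, and add to Wiener space an independent Poisson process $\Pi$ of rate $1/\rho$. Define recursively
\[
z(s)=u_s(\gamma_{s-}),\qquad\hat z(s)=z(s)1_{\{|z(s)|\le\rho^{-1/3}\}},\qquad\gamma_s=g+\rho\int_{(t,s]}\beta\,d\Pi.
\]
Here $\beta_s\in\cC_0$ is a Borel function of $(s,z(s))$ that vanishes on $[0,s]$ and satisfies $\|\beta_s-B(s)\hat z(s)\|\le\rho$. Let
\[
\tau=T\wedge\inf\Big\{s\ge t:\Lambda_s+\int_t^s|z|^2\ge N\ \text{ or }\ \|\gamma_s-g_s\|\ge1\Big\},
\]
and reset $z=u_0$ after $\tau$. Change the measure by $\mathcal{E}(\int_t^T\theta\cdot dW)$. Then (\ref{eq:W}) holds and $\Pi$ keeps its intensity. We have
\[
\gamma_\tau-g_\tau=\int_t^\tau B\hat z\,(\rho\,d\Pi-ds)+\rho\int_t^\tau(\beta-B\hat z)\,d\Pi-\int_t^\tau B(z-\hat z)\,ds.
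\]
Since $|z-\hat z|\le\rho^{1/3}|z|^2$, the three terms have second moments at most $C_N\rho$, $C\rho^2$ and $C_N\rho^{2/3}$. Also $\gamma_s(s)-g_s(s)=(\gamma_\tau-g_\tau)(s)$ for $t\le s\le\tau$. Hence
\begin{equation}\label{eq:track}
\E\int_t^\tau|\gamma_s(s)-g_s(s)|^2ds\le\E\|\gamma_\tau-g_\tau\|^2\le C_N\rho^{2/3}.
\end{equation}

On $[t,\tau]$ the process $v_s(\gamma_s)$ obeys an equation of the form (\ref{eq:Yk}). Its jumps have expected total size at most $C_N\E\int_t^\tau\|\beta\|\,ds\le C_N$. Lemma \ref{lem:energy} gives $\E\int_t^\tau|\zeta_s(\gamma_s)|^2ds\le C_N$, so $z\in\cU(t,g)$ by (\ref{eq:ubound}). By (\ref{eq:sub}), a jump at time $s$ is at least
\[
\rho\,v_s'(\gamma_{s-};\beta_s)-C_N\rho^2\|\beta_s\|^2\ge\rho\big[v'_s(\gamma_{s-};B(s)z(s))-C_N\rho^{1/3}(1+|z(s)|^2)\big].
\]
Take expectations, replacing $\rho\,d\Pi$ by its compensator $ds$. The choice of $u_s$, the Cauchy-Schwarz inequality and (\ref{eq:track}) yield
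\begin{equation}\label{eq:almost}
\E\Big[v_\tau(g_\tau)-\int_t^\tau h(z)\,ds\Big]\ge\Ew v_t(g)-C_N\rho^{1/3}.
\end{equation}

Choose $\rho=\rho_N$ so that the errors in (\ref{eq:track}) and (\ref{eq:almost}) are at most $1/N$. Then $\E A\le C+C\E\Lambda^*$. By (\ref{eq:growth}), $\E A$ and $\E(\Lambda^*)^{\nu/\mu}$ are bounded independently of $N$. Markov's inequality gives $\PP(\tau<T)\le C/N$. Therefore $\E|v_\tau(g_\tau)-\Phi|\le C\E[\Lambda^*1_{\{\tau<T\}}]\to0$ and $\E\int_\tau^Th(u_0)\,ds\to0$. Now (\ref{eq:almost}) gives $\liminf_N\E J_t(g;z)\ge\Ew v_t(g)$. So $v_t(g)=V_t(g)$ a.s., and continuity concludes the proof.
\end{demo}

\begin{demo}[Proof of theorem \ref{th:VT}]
Propositions \ref{prop:exist} and \ref{prop:unique} give (i), and proposition \ref{prop:chain} gives (ii). By (\ref{eq:fundid}), $z$ is optimal exactly when $\ell=0$ a.e., which is the first claim of (iii). The function $p\mapsto H(p)-p\cdot z(s)+h(z(s))$ is convex and nonnegative. If it vanishes at all extreme points of a compact convex subset of $\erre^m$, it vanishes on that set. This proves the second claim.
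\end{demo}

We turn to feedbacks. Let $p^*_s(g)$ be the lexicographically largest point of $\partial^BV_s(g)$. It is an extreme point, and it is Borel because the support function of the set is Borel. Since $W=\int\sigma^{-1}(dy-a\,ds)$, it is determined by the observed goodwill up to time $s$ and by $g$.

\begin{thm}\label{th:fb}
Assume conditions 1--5. For every $g\in\cC$ there is an optimal control in $\cU(0,g)$. Suppose in addition that $h$ is strictly convex, and let $\Gamma(p)$ be the maximizer in $H(p)$. Then $z\in\cU(0,g)$ is optimal if and only if
\begin{equation}\label{eq:fb}
z(s)=\Gamma(p^*_s(g_s))\qquad\text{a.e.}
\end{equation}
Thus, for all initial data, the closed loop system (\ref{eq:SDDE}), (\ref{eq:fb}) has a weak solution with finite expected cost, and every such solution is optimal.
\end{thm}
\begin{demo}
By theorem \ref{th:VT}, only existence needs a proof. We use the usual compactness method (cf.\ \cite{HL}). Along a maximizing sequence, (\ref{eq:growth}) bounds $\E A$, $\E\int_0^T|z|^2$ and $\E|\Phi|^{\nu/\mu}$. Let $\pi_j$ be the corresponding laws of $(W,Z)$, where $Z=\int_0^\cdot z\,ds$. By (\ref{eq:ac}) and Lusin's theorem, for each $\eps>0$ there is a compact set
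\[
E_\eps=E'\times\{Z:Z(0)=0,\ \|\dot Z\|_{L^2}^2\le N\}
\]
such that $\pi_j(E_\eps)\ge1-\eps$ for all $j$, and $W\mapsto(\Phi,\phi,\kappa)\in\erre\times L^2\times L^2$ is continuous on $E'$. On $E_\eps$, uniform convergence of $Z$ implies weak convergence of $z=\dot Z$ in $L^2$. Since $\theta$ is affine in $z$, the path $W_0=W-\int_0^\cdot\theta\,ds$ is a continuous function of $(W,Z)\in E_\eps$.

A subsequence of $(\pi_j)$ converges weakly to some $\pi$, and $\pi(E_\eps)\ge1-\eps$. By Tietze's extension theorem the joint laws of $(W,Z,W_0,\Phi)$ converge as well. Hence under $\pi$ the process $W_0$ is a Brownian motion whose increments after any time $s$ are independent of $(W,Z)|_{[0,s]}$. Give $\int_0^Th(\dot Z)\,ds$ the value $+\infty$ unless $Z$ is absolutely continuous with derivative in $U$. By condition 4 this functional is lower semicontinuous. The rewards are uniformly integrable. So $\pi$, with the augmented filtration of $(W,Z)$, is an element of $\cU(0,g)$ that attains the supremum.
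\end{demo}

\begin{rmk}
In \cite{GM} controls are adapted to $W_0$. If $f$ and $c$ are Lipschitz in $y$, uniformly in $s$, such controls have the same supremum $V_0(g^0)$, so theorem \ref{th:VT}(iii) also characterizes optimality among them. Indeed, $J_0(g^0;\cdot)$ is continuous on $\cA_R$ for convergence in measure, so piecewise constant controls suffice. For these, solving (\ref{eq:SDDE}) one interval at a time shows that $y$ and $z$ are adapted to $W_0$. We do not claim that the optimal control of theorem \ref{th:fb} is adapted to $W_0$.
\end{rmk}

\section{An example with explicit nonsmooth solution}\label{sec:example}
We show that kinks do occur, and that the word ``extreme'' cannot be dropped from theorem \ref{th:VT}. Take $n=m=1$, $T=r=2$, $a=f=0$, $c=\sigma=1$, $\delta=0$, and
\[
b_0=0,\qquad b_1=1_{[-2,-1]},\qquad U=[-1,1],\qquad h=0,\qquad\Phi(y)=1_{\{|y(2)-y(1)|>1\}}.
\]
Then $H(p)=|p|$. For $t\le1$, with $x(g)=\int_1^2g(s)\,ds$,
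\[
y(2)-y(1)=x(g)+\int_t^1(1-s)z(s)\,ds+W_0(2)-W_0(1).
\]
Let $\Psi(x)$ be the probability that a normal variable with mean $x$ and variance one lies outside $[-1,1]$. This function is smooth and even, and $\Psi'>0$ on $(0,\infty)$. The last Brownian increment is independent of $\cF_1$, so
\[
V_t(g)=\Psi\big(|x(g)|+\tfrac12(1-t)^2\big),\qquad t\le1.
\]
For $s<1$ this is not differentiable at $g=0$ in the direction of the control:
\[
\partial^BV_s(0)=[-\bar p_s,\bar p_s],\qquad\bar p_s=(1-s)\,\Psi'\big(\tfrac12(1-s)^2\big)>0.
\]
For $s\ge1$ we have $B(s)=0$ and $\partial^BV_s=\{0\}$.

The control $z\equiv0$ keeps $g_s=0$. It attains $H(p)$ at all times for the marginal value $p=0\in\partial^BV_s(0)$. Yet it is not optimal, since it earns $\Psi(0)$ while $z\equiv\pm1$ earn $\Psi(1/2)$. The two extreme points give the same gap $\ell_s=\bar p_s$ on $[0,1)$, and
\[
\int_0^1\bar p_s\,ds=\Psi(1/2)-\Psi(0),
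\]
in agreement with (\ref{eq:fundid}).

\end{document}
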